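# Sharp exponential tail bounds for eigenvectors of large Gram matrices under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvectors of the right Gram matrix of a $p\times T$ panel estimate its latent factors. We determine the tails of their errors for strongly mixing data with sub-Weibull marginals. For pervasive factors, the mean squared error is $O(1/p+s^\kappa/T)$ with probability $1-e^{-s}$, where $\kappa=1/r_1+2/r$ combines the mixing exponent $r_1$ and the tail exponent $r$. No estimator does better when $\log(pT)\lesssim s\le T^{1/\kappa}$. This replaces the bound $(1/p+1/T)s^4$ of Zhang, Zhou, and Wang, under fewer assumptions. We also treat factors of any strength $\lambda$. Under an additional tail condition, principal components are consistent when $\lambda\gg1+p(\log T)^\kappa/T$, and this power of the logarithm cannot be lowered. Within a logarithmic factor of that threshold we prove a sharp entrywise bound, without assuming any independence or linear structure in the errors.

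*Keywords:* Approximate factor model; Gram matrix; minimax lower bound; non-asymptotic analysis; strong mixing; weak factors

## 1. Introduction

Principal component analysis (PCA) of a $p\times T$ data matrix $Y$ rests on the spectral decomposition of the Gram matrices $YY^\top$ and $Y^\top Y$. For high-dimensional time series it is usually studied in the approximate factor model

$$Y=AF^\top+U. \tag{1.1}$$

Here $A$ is a $p\times K$ loading matrix, $F=(f_1,\dots,f_T)^\top$ has columns $F_1,\dots,F_K$, and $U=(u_1,\dots,u_T)$ collects the errors. The estimate $\widehat F_k$ is an eigenvector of length $\sqrt T$ for the $k$th largest eigenvalue of $Y^\top Y$. The eigenvalues $\lambda_k$ of $A^\top A$ are the factor strengths, and the factors are pervasive if $\lambda_k\asymp p$.

Asymptotic theory for pervasive factors goes back to Stock and Watson [17] and Bai [3]. Uniform rates under strong mixing appear in Fan, Liao, and Mincheva [10]. The closest work to ours is Zhang, Zhou, and Wang [18]. For strongly mixing data and pervasive factors, their Theorem 3.1 states that, with probability at least $1-e^{-s}$,

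$$\frac1T\|\widehat F-F\|_{\mathbb F}^2\lesssim\Big(\frac1p+\frac1T\Big)s^4,\qquad \|\widehat F-F\|_{\max}\lesssim\Big(\frac1{\sqrt p}+\frac1T\Big)(\log T)^{2/r_3}s, \tag{1.2}$$

where $r_3$ is the tail exponent of the factors. Recently, Zhang, Barigozzi, and Cho [19] gave finite-sample bounds for pervasive factors under functional dependence. They need only finitely many moments, and accordingly obtain polynomial tails and restrict the growth of $p$.

Weaker factors were studied by Bai and Ng [4], who assume a bound on the spectral norm of $U$, and by Choi and Yuan [7]. Fan, Yan, and Zheng [11] proved non-asymptotic entrywise bounds at nearly minimal strength for serially independent errors $U=\Sigma^{1/2}G$, where $G$ has independent sub-Gaussian entries. Lyu and Yuan [13] allow $U=\Sigma_C^{1/2}G\Sigma_T^{1/2}$. These representations exclude nonlinear dependence, such as a common stochastic volatility.

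Our *main contribution* is to find the correct form of both bounds in (1.2), and to extend them to weak factors when strong mixing is the only restriction on serial dependence. In the first bound, the confidence level does not multiply $1/p$, and the exact power of $s$ is $\kappa$. The second bound does not hold as stated. We replace it by a three-term bound and show that each term is attained.

The main difficulty is the entrywise bound. Leave-one-out arguments (Abbe et al. [1]) need $u_t$ to be nearly independent of the observations far from time $t$. Strong mixing does not provide this, since such a sequence can be determined by its remote past and future together (Bradley [6]). We use a Neumann series, as Eldridge, Belkin, and Wang [9] do for independent noise, and decouple the moments of its terms by a Hilbert space covariance inequality.

Section 2 gives notation and conditions, Section 3 the main results, and Section 4 an application. Section 5 concludes. Proofs are in Appendices A and B, and technical lemmas are in Appendix C.

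## 2. Notation and preliminary conditions

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathbb F}$ for the Frobenius norm, and $\|X\|_{L^m}=(\mathbb E\|X\|^m)^{1/m}$. Eigenvectors are defined up to sign, so we measure errors by

$$d_q(x,y)=\min(\|x-y\|_q,\|x+y\|_q),\qquad q\in\{2,\infty\}.$$

Fix $r_1>0$, $0<r\le2$ and $B\ge1$. Throughout, $T\ge3$, $K\le\min(p,T)$, $s\ge1$, and

$$\ell=s+\log T,\qquad \kappa=\frac1{r_1}+\frac2r>1,\qquad \kappa_*=\frac{\kappa^2}{\kappa-1}.$$

Constants $c,C$, and those hidden in $\lesssim$, depend only on $K,r_1,r,B$ and the exponent $\nu$ below.

### 2.2. Conditions

**Condition 2.1.** The matrix $A$ is deterministic and $A^\top A=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, where $0<\lambda_k\le Bp$ and $\lambda_k\ge(1+1/B)\lambda_{k+1}$. Also $\mathbb Ef_tf_t^\top=I_K$ for all $t$.

Write $A=WD$, with $W^\top W=I_K$ and $D=\operatorname{diag}(\sqrt{\lambda_k})$. The gap quantifies the assumption in [18] that the $\lambda_k$ are distinct. Some gap is needed to identify individual columns of $F$.

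Let $\alpha(n)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $j$, $E\in\sigma(f_t,u_t:t\le j)$ and $E'\in\sigma(f_t,u_t:t\ge j+n)$.

**Condition 2.2.**

(i) Mixing: $\alpha(n)\le B\exp(-n^{r_1}/B)$ for $n\ge1$.

(ii) Tails: $\|f_{tk}\|_{L^m},\|u_{it}\|_{L^m}\le Bm^{1/r}$ for $m\ge2$.

(iii) Weak cross-sectional dependence: $\|\mathbb Eu_tu_t^\top\|\le B$ and $T^{-1}\sum_t\mathbb E\|W^\top u_t\|^4\le B(1+T/\sqrt p)$.

We assume neither stationarity nor independence between factors and errors. Condition 2.3 of [18], with tail exponents $r_2,r_3$, implies our Condition 2.2 with $r=\min(r_2,r_3,2)$; see Lemma C.6. For the entrywise bound we need one more condition, and Remark 3.1 shows that it cannot simply be dropped.

**Condition 2.3.** For some $\nu\ge1/r$, $\|v^\top u_t\|_{L^m}\le Bm^\nu$ for all unit vectors $v$, all $t$ and all $m\ge2$.

## 3. Main results

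We begin with the mean squared error. Each factor is estimated at a rate governed by its own strength.

**Theorem 3.1 (Exponential tail bounds in the Euclidean norm).** *Assume Conditions 2.1–2.2, and let $k$ satisfy $\lambda_kT\ge B^{-1}p(\log T)^{2\kappa_*}$.*

(i) *With probability at least $1-e^{-s}$,*
$$\frac1Td_2^2(\widehat F_k,F_k)\lesssim\frac1{\lambda_k}\Big(1+\frac{ps^\kappa}T\Big).$$

(ii) *If $s\le(\log T)/16$, then $s^\kappa$ may be replaced by $s$.*

(iii) *For all $m\ge1$, $\|T^{-1}d_2^2(\widehat F_k,F_k)\|_{L^m}\lesssim\lambda_k^{-1}(1+pm^\kappa/T)$.*

For pervasive factors the strength requirement always holds after enlarging $B$. Thus, with signs aligned and for all $p,T,s$,

$$\frac1T\|\widehat F-F\|_{\mathbb F}^2\lesssim\frac1p+\frac{s^\kappa}T \tag{3.1}$$

with probability at least $1-e^{-s}$. In the setting of [18], $\kappa<4$ whenever $r_1\ge1/2$, and $\kappa=2$ for geometrically mixing sub-Gaussian data. The bound (3.1) is informative up to $s\asymp T^{1/\kappa}$ however slowly $p$ grows, whereas (1.2) needs $s\lesssim\min(p,T)^{1/4}$. Part (iii) extends the mean and variance bounds of [18] to all moments.

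Next we bound individual entries. Put

$$\theta_k=\frac{p\ell^\kappa}{\lambda_kT},\qquad \rho_k=\frac{\ell^\nu}{\sqrt{\lambda_k}}+\ell^{1/r}\sqrt{\frac sT}+\ell^{1/r}\theta_k.$$

**Theorem 3.2 (Consistency threshold and entrywise bound).** *Assume Conditions 2.1–2.3.*

(i) *For every $k$, with probability at least $1-e^{-s}$,*
$$\frac1Td_2^2(\widehat F_k,F_k)\lesssim\frac1{\lambda_k}\Big(1+\frac{s^{1/r_1+2\nu}}T\Big)+\frac sT+\theta_k^2.$$

(ii) *There is a constant $C_0$ such that, if*
$$\lambda_k\ge C_0\{1+p\ell^\kappa(\log T)^{2/r_1}/T\}, \tag{3.2}$$
*then $d_\infty(\widehat F_k,F_k)\lesssim\rho_k$ with probability at least $1-e^{-s}$.*

The first term of $\rho_k$ is the error of least squares with known loadings. The second comes from the normalization $\|\widehat F_k\|^2=T$. The third is caused by runs of large, aligned errors. No $\log p$ and no ratio $\lambda_1/\lambda_k$ appears.

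By (i), $\widehat F_k$ is consistent as $T\to\infty$ if $\lambda_k\gg1+p(\log T)^\kappa/T$. When $p\asymp T$, part (ii) shows that polylogarithmic strength suffices for entrywise consistency. This was shown in [11] for serially independent errors.

**Theorem 3.3 (Optimality).** *Let $K=1$. There are $B,C_1,c>0$, depending only on $r_1,r,\nu$, for which the following holds. Let $p\ge2$ and $1\le\lambda\le p$, and in (i)–(iii) let $s\ge C_1\log(pT)$ and $ps^\kappa\le\lambda T$. Each statement below is true for some strictly stationary model with $\lambda_1=\lambda$ and $F$ independent of $U$. The model satisfies Conditions 2.1–2.2, and in (iii)–(iv) also Condition 2.3.*

(i) *If $\lambda=p$, every estimator $\widetilde F$ satisfies*
$$\mathbb P\{T^{-1}d_2^2(\widetilde F,F)\ge c(1/p+s^\kappa/T)\}>e^{-s}.$$

(ii) $\mathbb P\{T^{-1}d_2^2(\widehat F,F)\ge c\lambda^{-1}(1+ps^\kappa/T)\}>e^{-s}$.

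(iii) *If $s^{\nu-1/r}\le\sqrt p$, and either $\lambda=p$ or $\nu\ge1/r+1/2$, then $\mathbb P\{d_\infty(\widehat F,F)\ge c\rho_1\}>e^{-s}$.*

(iv) *If $\nu\ge1/r+1/2$, $T\ge C_1$ and $\lambda T\le cp(\log T)^\kappa$, then $\mathbb P\{T^{-1}d_2^2(\widehat F,F)\ge1\}\ge1/2$.*

Hence (3.1) is minimax optimal in this range, even among estimators that know $A$. Parts (ii) and (iii) show that Theorems 3.1(i) and 3.2(ii) give the worst-case order for PCA also when factors are weak. Part (iv) shows that the factor $(\log T)^\kappa$ in the consistency threshold is necessary. By Theorem 3.1(ii), a logarithmic lower limit on $s$ in (i) is unavoidable.

**Remark 3.1.** The model used for the term $s^\kappa/T$ in (i) satisfies the conditions of [18] when $r_2=r_3=r\in(1,2]$. Take $p=T$ and $s=C_1\log(pT)$. Then the first bound in (1.2) fails if $\kappa>4$. In the same model, every estimator has $d_\infty(\widetilde F,F)\ge c$ with probability above $e^{-s}$, so the second bound fails as well. These facts are checked in Appendix A.4.

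Adding Condition 2.3 does not rescue the term $1/T$ in the second bound. If $U=0$ and the $f_t$ are independent standard normal, then $d_\infty(\widehat F,F)\ge|\|F\|/\sqrt T-1|$. This is of order $T^{-1/2}$ however large $p$ is.

## 4. Application: estimation of the number of latent factors

Let $K<p$, and let $\widehat\lambda_i$ be the ordered eigenvalues of $T^{-1}YY^\top$. Consider the eigenvalue-difference rule of Onatski [16],

$$\widehat K=\max\{i<p:\widehat\lambda_i-\widehat\lambda_{i+1}\ge\Lambda\}.$$

Its error probability is studied in [18] for pervasive factors. The following bound covers all strengths down to the order of the consistency threshold.

**Corollary 4.1.** *Under Conditions 2.1–2.3, if $C\le\Lambda\le\lambda_K/16$, then*
$$\mathbb P(\widehat K\ne K)\le CT\exp\{-c(\Lambda T/p)^{1/\kappa}\}.$$

## 5. Conclusions

The exponent $\kappa$ has a simple origin. At a probability cost of order $e^{-s}$, the data can contain a run of $s^{1/r_1}$ values of size $s^{1/r}$, whose energy is $s^\kappa$. Our upper bounds show that nothing worse can happen.

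Some questions remain. For weak factors and for the maximum norm, our lower bounds concern PCA, and a robust estimator may do better. We do not know whether the extra factor $(\log T)^{2/r_1}$ in (3.2) is needed. We have not exploited unequal tail exponents or tails lighter than Gaussian.

## Appendix A. Proofs of the main results

"With high probability" means with probability at least $1-Ce^{-s}$. Replacing $s$ by $s+\log C$ turns this into $1-e^{-s}$ and changes only constants. Fix $k$, write $\lambda=\lambda_k$, and let $\mu$ be the $k$th eigenvalue of $Y^\top Y$. Put $Z=(I-WW^\top)U=(z_1,\dots,z_T)$ and

$$\delta=\|T^{-1}F^\top F-I\|,\quad \tau=\frac{\|W^\top U\|}{\sqrt{\lambda T}},\quad \epsilon=\frac{\|U\|^2}{\lambda T},\quad \psi(x)=\min(x,x^2).$$

Note that $\psi(x+y)\le4\psi(x)+4\psi(y)$. Minkowski's inequality gives $\|u_t\|_{L^m}\le B\sqrt p\,m^{1/r}$. Lemma C.1, applied to each entry of $F^\top F$, and the bound $\ell^\kappa\lesssim s^\kappa+\sqrt T$ give, with high probability,

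$$\delta\lesssim\sqrt{s/T}+s^\kappa/T. \tag{A.1}$$

### A.1. Proof of Theorem 3.1

Let $\omega=p/(\lambda T)$, so that $1/T\le B\omega$ and $\omega(\log T)^{2\kappa_*}\le B$. Apply Lemma C.3 to $u_t/\sqrt p$ with $q=2$, and apply Lemma C.4. With high probability,

$$\epsilon\lesssim\lambda^{-1}+\omega s^\kappa+\omega(\log T)^{\kappa_*},\qquad \tau^2\lesssim\lambda^{-1}+\omega s^\kappa.$$

Therefore

$$\psi(\epsilon)\lesssim\lambda^{-1}+\omega s^\kappa+\omega^2(\log T)^{2\kappa_*}\lesssim\lambda^{-1}+\omega s^\kappa.$$

Also $\psi(\delta)\lesssim s^\kappa/T$. Part (i) follows from (C.3) in Lemma C.5, and (iii) follows by integrating the tail.

If $s\le(\log T)/8$, then $s^\kappa\le(\log T)^{\kappa_*}$. The same lemmas now give $\psi(\epsilon)+\tau^2\lesssim\lambda^{-1}+\omega$, and (A.1) gives $\delta^2\lesssim s/T$. For $s\le(\log T)/16$, the shifted value $s+\log C$ stays in this range unless $T$ is bounded. In that case (ii) follows from (i). ∎

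### A.2. Proof of Theorem 3.2

Write $\theta=\theta_k$ and $\rho=\rho_k$. Apply Lemma C.3 with $q=4$ to $u_t/\sqrt p$, and to $W^\top u_t$ with $1/\nu$ in place of $r$. Use Markov's inequality of order $\ell$ for maxima over $t$. This yields an event $\mathcal E$ of high probability on which (A.1) holds and

$$\|U\|^2\le N:=C(T+p\ell^\kappa),\qquad \|W^\top U\|^2\lesssim T+\ell^{1/r_1+2\nu},$$

$$\max_t\|u_t\|\le R:=eB\sqrt p\,\ell^{1/r},\qquad \max_t\|f_t\|\lesssim\ell^{1/r},\qquad \max_t\|W^\top u_t\|\lesssim\ell^\nu.$$

In particular $\delta\lesssim\sqrt{s/T}+\theta$ and $\epsilon\lesssim\lambda^{-1}+\theta$. Part (i) follows from (C.3).

For (ii), let $m\in[2\ell,2\ell+2]$ be an even integer and let $J=\lceil\log T\rceil$. Let $L$ be the least positive integer with

$$20B\exp(-L^{r_1}/B)\le T^{-(J+2)m}.$$

Then $LR^2\lesssim p\ell^\kappa(\log T)^{2/r_1}$. Condition (3.2) implies $\ell^\kappa\le BT/C_0$. For large $C_0$, the first part of Lemma C.5 therefore applies on $\mathcal E$, and

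$$\bar\epsilon:=N/\mu\le1/4,\qquad \bar\epsilon\lesssim\lambda^{-1}+\theta,\qquad LR^2\le\mu/8. \tag{A.2}$$

With $a,b$ from that lemma, write

$$\widehat F_k=g+Z^\top y,\qquad g=Fb+U^\top Wa,\qquad y=Z\widehat F_k/\mu.$$

Since $\ell^{1/r}\tau\lesssim\lambda^{-1/2}(\ell^{1/r}+\ell^\nu\sqrt{\ell^\kappa/T})$, we have

$$\|g-F_k\|_\infty\lesssim\ell^{1/r}(\delta+\tau+\epsilon)+\ell^\nu/\sqrt\lambda\lesssim\rho. \tag{A.3}$$

It remains to bound $z_t^\top y$ for each $t$. Let $I_t=\{t':|t'-t|<L\}$. Obtain $Z_0$ from $Z$ by setting the columns in $I_t$ to zero, and put $Z_1=Z-Z_0$ and $S=Z_0Z_0^\top$.

*Step 1: distant observations.* Let $x$ be a column of $F$, with $n_x=\sqrt{2T}$, or a column of $U^\top W$, with $n_x=\sqrt N$. Then $\|x\|\le n_x$ on $\mathcal E$. We claim that with high probability, for all $t$, all such $x$ and all $j\ge0$,

$$|z_t^\top S^jZ_0x|\lesssim2^jN^{j+1}n_x(\ell^\nu N^{-1/2}+T^{-1/2}). \tag{A.4}$$

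For $j>J$ this holds on $\mathcal E$, because $2^j\ge\sqrt T$.

For $j\le J$, divide the indices involved into the past $t'\le t-L$, the present $t$, and the future $t'\ge t+L$. In each group set $\bar z_{t'}=z_{t'}/\sqrt N$ and $\bar x_{t'}=x_{t'}/n_x$, provided that the group's submatrix of $Z$ has norm at most $\sqrt N$ and its subvector of $x$ has norm at most $n_x$. Otherwise set all barred variables of that group to zero. Each group of barred variables depends only on its own observations. Define

$$V=\sum_{t_0,\dots,t_j\notin I_t}(\bar z_t^\top\bar z_{t_0})(\bar z_{t_0}^\top\bar z_{t_1})\cdots(\bar z_{t_{j-1}}^\top\bar z_{t_j})\,\bar x_{t_j}.$$

On $\mathcal E$, $z_t^\top S^jZ_0x=N^{j+1}n_xV$. Moreover, $V=\bar z_t^\top v$, where $v$ depends only on the past and future and $\|v\|\le2^{j+1}$. If the three groups were independent, Condition 2.3 would give $\|V\|_{L^m}\le2^{j+1}Bm^\nu N^{-1/2}$.

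Expand $V^m$ into at most $T^{(j+1)m}$ monomials. Each is a product of scalars bounded by one and inner products of vectors in the unit ball. Separate the past from the other two groups. The inner products with one argument on each side multiply to an inner product of two tensors, and every other factor belongs to one side. The monomial thus equals $\langle X,X'\rangle$ with $\|X\|,\|X'\|\le1$, where $X$ depends on the past and $X'$ on the rest.

By Lemma C.2, replacing the past by an independent copy changes the mean of the monomial by at most $10\alpha(L)$. Now condition on this copy, assign its fixed vectors to the present, and separate the present from the future in the same way. Summing over monomials gives

$$\mathbb EV^m\le(2^{j+1}Bm^\nu N^{-1/2})^m+20\alpha(L)T^{(j+1)m}.$$

The last term is at most $T^{-m}$. Markov's inequality and a union bound prove (A.4), since $2KT(J+1)e^{-m}\lesssim e^{-s}$.

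*Step 2: nearby observations.* Put $\tilde z_t=z_t1\{\|z_t\|\le R\}$. For $t'\ne t$, apply Lemma C.2 to $\tilde z_t^{\otimes m}$ and $\tilde z_{t'}^{\otimes m}$, and use Condition 2.3 for the independent version. This gives

$$\|\tilde z_t^\top\tilde z_{t'}\|_{L^m}\le RBm^\nu+R^2\{10\alpha(|t-t'|)\}^{1/m}.$$

Since $\sum_n\alpha(n)^{1/m}\lesssim m^{1/r_1}$, the inequalities of Minkowski and Markov show that with high probability, for all $t$,

$$\sum_{t'\in I_t}|z_t^\top z_{t'}|\lesssim\ell^{1/r_1}R^2+LR\ell^\nu. \tag{A.5}$$

*Step 3: conclusion.* As $Z_0Z^\top=S$, we have $\mu y=Z_0g+Sy+Z_1\widehat F_k$. Let $Q=(\mu I-S)^{-1}$. By (A.2), $\|Q\|\le2/\mu$ and $\|Q-\mu^{-1}I\|\le2\bar\epsilon/\mu$. Write

$$z_t^\top y=z_t^\top QZ_0g+z_t^\top QZ_1F_k+z_t^\top QZ_1(\widehat F_k-F_k).$$

For the first term, use $Q=\sum_j\mu^{-j-1}S^j$ and (A.4), together with $\|b\|\lesssim1$ and $\|a\|\sqrt N\le\sqrt T$. Its modulus is at most a constant times

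$$\sqrt T(\ell^\nu N^{-1/2}+T^{-1/2})\bar\epsilon=\ell^\nu\sqrt{\bar\epsilon T/\mu}+\bar\epsilon\lesssim\rho.$$

By (A.5) and (A.2), the modulus of the second term is at most a constant times

$$\frac{\ell^{1/r}}\mu\big(\ell^{1/r_1}R^2+LR\ell^\nu+\bar\epsilon LR^2\big)\lesssim\ell^{1/r}\Big(\theta+\frac{\ell^\nu}R+\bar\epsilon\Big)\lesssim\rho.$$

The third is at most $4LR^2\mu^{-1}\|\widehat F_k-F_k\|_\infty$. Combining these bounds with (A.2) and (A.3) gives

$$\|\widehat F_k-F_k\|_\infty\le C\rho+\tfrac12\|\widehat F_k-F_k\|_\infty,$$

which proves (ii). ∎

### A.3. Proof of Theorem 3.3

It suffices to attain each term of a bound in a separate model.

*Construction.* For a large integer $m$, put $L=\lceil m^{1/r_1}\rceil$ and $h=m^{1/r}$, so that $m^\kappa\le Lh^2\le2m^\kappa$. Let $\xi_t$ be independent Bernoulli variables with mean $e^{-m}$. Independently, let $\zeta_t$ be i.i.d. symmetric marks, which are random signs unless stated otherwise. The *run process* is $\beta_t=\zeta_j$, where $j$ is the latest index in $(t-L,t]$ with $\xi_j=1$. If there is no such index, $\beta_t=0$. We have $\pi:=\mathbb P(\beta_t\ne0)\le e^{-m/2}$.

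Its mixing coefficient vanishes at lags $n\ge L$. Setting $\xi_j=0$ for $j\le0$ makes the future independent of the past, and changes the future with probability at most $Le^{-m}$. At lags $n<L$ the coefficient is therefore at most $2e^{-m/2}\le2\exp(-n^{r_1}/2)$. All required tail bounds follow from $m^ye^{-m/(2q)}\le(2yq)^y$ for $y,q>0$.

Let $A=\sqrt\lambda\,w$, where $w=p^{-1/2}\mathbf 1$. Let $g_t$ be i.i.d. Gaussian or Rademacher variables with unit variance. A *plain factor* is $f_t=g_t$. A *factor with runs* is

$$f_t=\varsigma g_t1\{\beta_t=0\}+h\beta_t,\qquad \varsigma^2=\frac{1-h^2\pi}{1-\pi}.$$

Using an independent run process $\beta'$, define two kinds of errors.

- *Parallel errors* are $u_t=h\beta'_t\mathbf 1$.
- *Orthogonal errors* are $u_t=h\beta'_t$ with vector marks $(\eta_1,-\eta_1,\eta_2,-\eta_2,\dots)$. The $\eta_i$ are independent signs, and the last coordinate is zero if $p$ is odd.

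The vector marks are orthogonal to $w$ and have squared norm in $[p/2,p]$. By Khintchine's inequality, orthogonal errors satisfy Condition 2.3 with $\nu=1/r+1/2$, and hence Condition 2.2(iii).

For (i)–(iii) take $m=\lfloor s/C_2\rfloor$, choosing first $C_2$ and then $C_1$ large. Then

$$m\asymp s\asymp\ell,\qquad pLh^2\le\lambda T/16,\qquad h^8\pi\le(pT)^{-4}. \tag{A.6}$$

In particular, parallel errors satisfy Condition 2.2(iii), and $1-1/T\le\varsigma^2\le1$. Let $E$ be the event that each Bernoulli sequence in use has $\xi_1=1$ and $\xi_2=\dots=\xi_T=0$. Then $\mathbb P(E)\ge e^{-2m}/2$. On $E$, each run occupies exactly $\{1,\dots,L\}$, whose indicator vector we denote by $\iota$. Every event used in (i)–(iii) has probability at least $c^m$ for an absolute $c>0$, which exceeds $e^{-s}$ when $C_2$ is large.

*The term $1/\lambda$ in (i) and (ii).* Let all $f_t,u_{it}$ be independent standard normal. Given $Y$, the vector $F$ is Gaussian with covariance $(1+\lambda)^{-1}I$. By Anderson's inequality, any ball of squared radius $cT/\lambda$ has conditional probability at most $1/4$. Hence every estimator has $d_2^2\ge cT/\lambda$ with probability at least $1/2$.

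*Completion of (i).* Take a Gaussian factor with runs and parallel errors. Condition on $E\cap\{\zeta_1'=-\zeta_1\}$ and on $(g_t)$. The first $L$ columns of $Y$ vanish and $Y$ is fixed. The factor equals one of two vectors $F^\pm$, each with probability $1/2$, according as $\zeta_1=\pm1$. With probability at least $1/2$ we have $\sum_{L<t\le T}g_t^2\ge T/4$, and then

$$d_2^2(F^+,F^-)=4\min\Big(Lh^2,\ \varsigma^2\sum_{L<t\le T}g_t^2\Big)=4Lh^2.$$

By the triangle inequality, any estimator has $d_2^2\ge Lh^2\gtrsim s^\kappa$ for at least one of the two vectors.

*Completion of (ii).* Take a plain Rademacher factor and parallel errors. On $E$, $\widehat F$ is proportional to $F+x$, where $x=\pm h\sqrt{p/\lambda}\,\iota$. Here $\|x\|^2\le T/16$ and $(F^\top x)^2\le L\|x\|^2$. The squared distance from $F$ to the line through $F+x$ is

$$\frac{T\|x\|^2-(F^\top x)^2}{\|F+x\|^2}\ge\frac{\|x\|^2}4\gtrsim\frac{ps^\kappa}\lambda.$$

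*Proof of (iii).* First take a plain Rademacher factor and $u_t=m^\nu\xi_t\zeta_tw$. All conditions hold because $m^\nu/\sqrt p\le h$. Put $y=m^\nu/\sqrt\lambda\le\sqrt T/4$. On $E\cap\{\zeta_1=f_1\}$, $\widehat F$ is proportional to $F+yf_1e_1$. Thus $|\widehat f_1|-|\widehat f_2|\ge y/2$, and $d_\infty\ge y/4$. This gives the first term of $\rho_1$.

Next take $U=0$ and a Gaussian factor with runs. On $E$,

$$d_\infty(\widehat F,F)\ge h(1-\sqrt T/\|F\|),\qquad \|F\|^2=Lh^2+\varsigma^2\chi^2_n,\qquad n=T-L.$$

Split the $n$ squares into $m$ groups of sizes $n_i\ge n/(2m)$. Each group sum exceeds $n_i+\sqrt{n_i}$ with probability bounded below by an absolute constant. Hence $\mathbb P(\chi_n^2\ge n+\sqrt{mn/2})\ge c^m$. On this event $\|F\|^2\ge T+c(\sqrt{mT}+m^\kappa)$, so $d_\infty\gtrsim h(\sqrt{m/T}+m^\kappa/T)$. This gives the second term, and also the third if $p\le32\lambda$.

If $p>32\lambda$, take a Rademacher factor with runs and orthogonal errors. On $E$ we have $T/2\le\|F\|^2\le2T$ and

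$$Y^\top Y=\lambda FF^\top+\vartheta\,\iota\iota^\top/L,\qquad pLh^2/2\le\vartheta\le\lambda T/16.$$

The top eigenvalue satisfies $\lambda\|F\|^2\le\mu\le\lambda\|F\|^2+\vartheta$. Solving the eigenvector equation shows that $\widehat F$ is proportional to $F+\phi h\zeta_1\iota$, where

$$1\ge\phi=\frac\vartheta{\mu-\vartheta}\ge\frac{pLh^2}{4\lambda T}\ge\frac{8Lh^2}T.$$

This vector has squared norm at most $T+4Lh^2$. Therefore

$$|\widehat f_1|\ge h(1+\phi)(1-2Lh^2/T)\ge h(1+\phi/2).$$

Since $|f_1|=h$, the third term follows.

*Proof of (iv).* Take $m=\lfloor(\log T)/2\rfloor$, a plain Rademacher factor and orthogonal errors. Then $Y^\top Y=\lambda FF^\top+U^\top U$. Each of $\lfloor T/L\rfloor$ disjoint intervals of length $L$ independently shows the Bernoulli pattern $(1,0,\dots,0)$ with probability at least $T^{-1/2}/2$. With probability at least $3/4$ one of them does, and then $\mu\ge pm^\kappa/2$.

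For $v=F/\sqrt T$ we have $\mathbb E\|Uv\|^2\le ph^2\pi\le p$. Thus $\|Uv\|^2\le4p$ with probability at least $3/4$. On both events,

$$\Big(\frac{\widehat F^\top F}T\Big)^2\le\frac{\|Yv\|^2}\mu\le\frac{2(\lambda T+4p)}{pm^\kappa}\le\frac14,$$

which gives $T^{-1}d_2^2\ge1$. ∎

### A.4. Verification of Remark 3.1

Consider the model in the completion of (i). Its factor and errors are centered, stationary and mutually independent. By (A.6), every covariance appearing in Condition 2.3(iii) of [18] is at most $(pT)^{-4}$ in modulus, so that condition holds.

The mixing condition there follows from ours and $\alpha\le1/4$. The tail condition follows from the moment bounds, together with $\mathbb P(u_{it}\ne0)\le e^{-m/2}$ and $\mathbb P(|f_t|\le x)\gtrsim x$ for $x\le1$. Finally, on the event used in the proof,

$$d_\infty(F^+,F^-)=2\min\Big(h,\ \varsigma\max_{L<t\le T}|g_t|\Big)\ge\frac12,$$

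so the same two-point argument applies to $d_\infty$. ∎

## Appendix B. Proof of Corollary 4.1

Choose $s$ so that $\ell^\kappa=c'\Lambda T/p$, with $c'$ small. If $s<1$, the claim is trivial. Otherwise Lemma C.3 with $q=4$ and (A.1) give $\|U\|^2<\Lambda T$ and $\delta\le1/2$, except with probability $CTe^{-\ell}$. By Weyl's inequality,

$$\widehat\lambda_{K+1}<\Lambda,\qquad \widehat\lambda_K\ge\big(\sqrt{\lambda_K/2}-\sqrt\Lambda\big)^2\ge3\Lambda.$$

Hence $\widehat K=K$. ∎

## Appendix C. Technical lemmas

The first two lemmas are known.

**Lemma C.1 (Merlevède, Peligrad, and Rio [14]).** *Let real variables $X_t$ satisfy the mixing bound in Condition 2.2(i), and let $\|X_t\|_{L^m}\lesssim m^{2/r}$ for $m\ge2$. For all $n\ge1$ and $x>0$,*

$$\mathbb P\Big\{\Big|\sum_{t\le n}(X_t-\mathbb EX_t)\Big|\ge x\Big\}\le Cn\,e^{-cx^{1/\kappa}}+Ce^{-cx^2/n}.$$

This follows from Theorem 1 and Remarks 1–3 of [14], with $\gamma_1=r_1$ and $\gamma_2=r/2$. Their third term is absorbed in our second. The cases $n<4$ and $x\le1$ are covered by enlarging $C$.

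**Lemma C.2 (Dehling and Philipp [8]).** *Let $X,X'$ take values in the unit ball of a Euclidean space, and let the $\sigma$-fields they generate have strong mixing coefficient at most $\alpha$. Then*

$$|\mathbb E\langle X,X'\rangle-\langle\mathbb EX,\mathbb EX'\rangle|\le10\alpha.$$

For finitely valued vectors, this is Grothendieck's inequality applied to the scalar covariance bound $4\alpha$. The general case follows by approximation.

The next lemma uses the method of Ahlswede and Winter [2], with the identity subtracted to remove the dimension, in the spirit of Minsker [15]. Related inequalities under geometric $\beta$- and $\tau$-mixing are due to Banna, Merlevède, and Youssef [5] and Han and Li [12]. We need the exact power $\kappa$, so we give a full proof.

**Lemma C.3.** *Let $x_1,\dots,x_T\in\mathbb R^d$ satisfy the mixing bound in Condition 2.2(i), and let $\|x_t\|_{L^m}\lesssim m^{1/r}$ for $m\ge2$. Fix $q\ge2$ and put $\sigma_t=\sup_{\|v\|=1}\|v^\top x_t\|_{L^q}$. With high probability,*

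$$\Big\|\sum_tx_tx_t^\top\Big\|\lesssim\sum_t\sigma_t^2+\ell^\kappa+1\{q=2\}(\log T)^{\kappa_*}.$$

*The constants may depend on $q$, but not on $d$.*

*Proof.* With high probability, $\max_t\|x_t\|^2\le M:=C\ell^{2/r}$. Choose an integer $L\asymp\ell^{1/r_1}$ with $\alpha(L)\le e^{-2\ell}$. Cut $\{1,\dots,T\}$ into consecutive blocks of length $L$, the last possibly shorter. It suffices to treat the odd and even blocks separately. Let $I_1,\dots,I_n$ be either family, and put

$$X_j=\sum_{t\in I_j}x_tx_t^\top1\{\|x_t\|^2\le M\},\qquad \eta_j=\operatorname{tr}X_j\le C\ell^\kappa.$$

Lemma C.1 gives

$$\mathbb P(\eta_j>y)\le C\exp(-cy^{1/\kappa})\qquad\text{for }y\ge CL. \tag{C.1}$$

For a small constant $c_0$, define

$$\gamma=\frac{c_0}{\ell^{\kappa-1}+1\{q=2\}(\log T)^\kappa}.$$

Then $\gamma\eta_j\le\ell$ and $\gamma\eta_j\le Cc_0\eta_j^{1/\kappa}$. Since $r\le2$, also $\gamma L\le Cc_0$. By (C.1), for any fixed $q'\ge1$ we can choose $c_0$ so that $\mathbb Ee^{q'\gamma\eta_j}\le C$.

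Let $G_j=e^{\gamma X_j}-I$. Then $0\preceq G_j\preceq\gamma e^{\gamma\eta_j}X_j$ and $\operatorname{tr}G_j\le e^{\gamma\eta_j}-1$. We claim that

$$\|\mathbb EG_j\|\le\gamma\sum_{t\in I_j}\sup_{\|v\|=1}\mathbb E\{e^{\gamma\eta_j}(v^\top x_t)^2\}\lesssim\gamma\sum_{t\in I_j}(\sigma_t^2+1/T). \tag{C.2}$$

For $q>2$ this is Hölder's inequality with $q'=q/(q-2)$. For $q=2$, the event $\gamma\eta_j\le1$ contributes at most $e\sigma_t^2$ to each expectation. Its complement has probability $O(T^{-3})$ by (C.1). It therefore contributes $O(1/T)$, by Hölder's inequality with three exponents equal to 3.

Now define

$$H_j=\gamma\sum_{i\le j}X_i,\qquad \Pi_j=\prod_{i\le j}(1+\|\mathbb EG_i\|),\qquad \Psi_j=\frac{\operatorname{tr}(e^{H_j}-I)}{\Pi_j},$$

with $\Psi_0=0$, and let $\Omega_j=\{\max_{i<j}\Psi_i\le e^\ell\}$. The Golden–Thompson inequality gives

$$\Pi_j\Psi_j\le\Pi_{j-1}\Psi_{j-1}+\operatorname{tr}G_j+\langle e^{H_{j-1}}-I,G_j\rangle,$$

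with the Frobenius inner product. The matrices $(e^{H_{j-1}}-I)1_{\Omega_j}$ and $G_j$ depend on observations at least $L$ apart. Their Frobenius norms are bounded by their traces, hence by $e^\ell\Pi_{j-1}$ and $e^\ell$. By Lemma C.2,

$$\mathbb E\{1_{\Omega_j}\langle e^{H_{j-1}}-I,G_j\rangle\}\le\|\mathbb EG_j\|\,\Pi_{j-1}\mathbb E(\Psi_{j-1}1_{\Omega_j})+10\Pi_{j-1}.$$

As $\mathbb E\operatorname{tr}G_j\le C$, it follows that $\mathbb E\{(\Psi_j-\Psi_{j-1})1_{\Omega_j}\}\le C$.

The nonnegative process $\Psi$, stopped when it first exceeds $e^\ell$, thus has final mean at most $CT$. Hence $\Psi_n\le e^\ell$ with high probability. On that event,

$$\|H_n\|\le\ell+\log2+\sum_j\|\mathbb EG_j\|.$$

Divide by $\gamma$, and use (C.2) and Young's inequality $\ell(\log T)^\kappa\le\ell^\kappa+(\log T)^{\kappa_*}$. ∎

**Lemma C.4.** *Under Condition 2.2, $\|W^\top U\|_{\mathbb F}^2\lesssim T+ps^\kappa$ with high probability. If $s\le(\log T)/8$, the right side may be replaced by $T+p$.*

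*Proof.* Put $x_t=\|W^\top u_t\|/\sqrt p$ and $n=1+T/p$. Then

$$\sum_t\mathbb Ex_t^2\lesssim n,\qquad \sum_t\mathbb Ex_t^4\lesssim n^2/\sqrt p.$$

Lemma C.3 gives $\sum_tx_t^2\lesssim n+s^\kappa+(\log T)^{\kappa_*}$ with high probability. This proves the lemma if $s^\kappa\ge(\log T)^{\kappa_*}$. It also proves it if $T\ge p^2$, since then $n\ge\sqrt T$.

In the remaining case $p>\sqrt T$, and $\ell$ is bounded by a constant times a power of $\log T$. Let $M=nT^{-1/16}$. Apply Lemma C.3 with $q=2$ to the bounded variables $M^{-1/2}x_t1\{x_t^2\le M\}$. With high probability,

$$\sum_tx_t^21\{x_t^2\le M\}\lesssim n+M\{\ell^\kappa+(\log T)^{\kappa_*}\}\lesssim n.$$

For $\pi_t=\mathbb P(x_t^2>M)$, Markov's inequality gives $\sum_t\pi_t\lesssim T^{-1/8}$. If $s\le(\log T)/8$, then with high probability no $x_t^2$ exceeds $M$.

Otherwise $\ell\le9s$. Apply Lemma C.3 to $x_t1\{x_t^2>M\}$ with $q=17/8$. Since $q<9/4$, Hölder's inequality gives $\sigma_t^2\lesssim\pi_t^{8/9}$. Therefore

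$$\sum_t\sigma_t^2\lesssim T^{1/9}\Big(\sum_t\pi_t\Big)^{8/9}\lesssim1,$$

and the terms exceeding $M$ sum to $O(s^\kappa)$ with high probability. ∎

**Lemma C.5.** *Assume Condition 2.1 and use the notation of Appendix A. There is $c_*>0$ such that, if $\delta+\sqrt\epsilon\le c_*$, then $\mu\ge\lambda T/2$ and, for a suitable sign of $\widehat F_k$,*

$$\widehat F_k=Fb+U^\top Wa+\mu^{-1}Z^\top Z\widehat F_k,\qquad \|a\|\le\sqrt{T/\mu},\qquad \|b-e_k\|\lesssim\delta+\tau+\epsilon.$$

*Without any restriction on $\delta$ and $\epsilon$,*

$$T^{-1}d_2^2(\widehat F_k,F_k)\lesssim\psi(\delta)+\tau^2+\psi(\epsilon). \tag{C.3}$$

*Proof.* Suppose $\delta+\sqrt\epsilon\le c_*$, and note that $\tau\le\sqrt\epsilon$. Put $\Delta=\delta+\tau+\epsilon$ and $\widehat\lambda=\mu/T$. The $k$th singular value of $AF^\top$ lies between $\sqrt{\lambda T(1-\delta)}$ and $\sqrt{\lambda T(1+\delta)}$. Weyl's inequality gives $|(\widehat\lambda/\lambda)^{1/2}-1|\le c_*$. For small $c_*$,

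$$\widehat\lambda\ge\lambda/2,\qquad |\widehat\lambda-\lambda_j|\gtrsim\max(\lambda,\lambda_j)\quad(j\ne k).$$

We have $Y^\top Y=(FD+U^\top W)W^\top Y+Z^\top Z$. The stated identity therefore holds with $a=W^\top Y\widehat F_k/\mu$ and $b=Da$. The bound on $a$ follows from $\|Y\widehat F_k\|^2=\mu T$. Consequently

$$\|\widehat F_k-Fb\|\le2(\tau+\epsilon)\sqrt T.$$

It follows that $|\|b\|-1|\lesssim\Delta$, and that $v=T^{-1}F^\top\widehat F_k-b$ has norm $O(\Delta)$. The definition of $b$ reads

$$\widehat\lambda b=D^2(b+v)+T^{-1}DW^\top U\widehat F_k.$$

Hence $|\widehat\lambda-\lambda_j||b_j|\le\lambda_j\|v\|+\tau\sqrt{\lambda\lambda_j}$, so $|b_j|\lesssim\Delta$ for $j\ne k$. Choosing the sign so that $b_k\ge0$ gives $\|b-e_k\|\lesssim\Delta$, and (C.3) follows.

If $\delta+\sqrt\epsilon>c_*$, then $\psi(\delta)+\psi(\epsilon)\gtrsim1+\delta$. Since $T^{-1}d_2^2\le2+\delta$ always holds, (C.3) follows again. ∎

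**Lemma C.6.** *Condition 2.3 of [18] implies our Condition 2.2 with $r=\min(r_2,r_3,2)$.*

*Proof.* The mixing and tail bounds are immediate. The bound on $\|\mathbb Eu_tu_t^\top\|$ follows from the assumed bound on absolute row sums. For the fourth moment, consider the symmetric $p^2\times p^2$ matrix

$$\mathcal S_{(i,i'),(j,j')}=T^{-2}\sum_{t,t'}|\operatorname{Cov}(u_{it}u_{jt},u_{i't'}u_{j't'})|.$$

Its entries are $O(1/T)$ by Davydov's covariance inequality. The assumption in [18] is that, for some $\gamma>1/2$, each row has $O(1)$ entries above $(p^\gamma\log p)^{-1}$ and $O(\log p)$ further entries above $p^{-2-\gamma}$. The row sums, and hence $\|\mathcal S\|$, are therefore $O(T^{-1}+p^{-\gamma})$.

For a unit vector $w$, test $\mathcal S$ against the unit vector $(|w_iw_{i'}|)_{i,i'}$. This gives

$$\sum_t\operatorname{Var}\{(w^\top u_t)^2\}\le T^2\|\mathcal S\|\lesssim T+T^2/\sqrt p.$$

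Since $\mathbb E(w^\top u_t)^2\lesssim1$, summing over the columns of $W$ completes the proof. ∎
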